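# A short proof of convergence and coexistence in integrated indirect reciprocity with staying assessment

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated reciprocators pass on help that they have received and otherwise help only those with a good image. Sasaki, Uchida, Okada and Yamamoto studied their replicator dynamics against unconditional cooperators and defectors, and reported that a *staying* assessment rule stabilizes a mixture of reciprocators and defectors. Here, we give a short and complete proof for this three-strategy mean-field model. It rests on one observation: the share of reciprocators among non-defectors always grows, so the frequency of defectors can turn only once. Every interior orbit therefore converges, for any error rate below one half. If the benefit exceeds twice the cost and there are no errors, the mixture is asymptotically stable and attracts the whole interior. For the same payoffs and sufficiently small positive error rates, interior orbits converge to the mixture or to full defection, except on a single curve.

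## Introduction

Reciprocity is a classical explanation for costly help (1). Among strangers it takes two indirect forms (2,3). In upstream reciprocity, someone who has been helped goes on to help a third party. In downstream reciprocity, someone who has helped is rewarded by a third party. The upstream form does not evolve on its own in the standard well-mixed setting (4).

Sasaki et al. (5) combined both forms in one strategy. Their main result concerns their Model II, in which a donor is assessed only after receiving help. It says that a mixture of reciprocators and defectors is a global attractor without errors, and that the dynamics can be bistable with errors.

Their argument shows that reciprocators outperform cooperators, examines the three edges of the simplex, and infers the global picture. The last step is not carried out, and it needs care. Without errors, one whole edge consists of fixed points and the all-defector state is degenerate, so either might capture interior orbits. Bistability with errors is stated without a derivation. (Our comments and equation references concern the arXiv version.)

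Later studies (6,7) argue for global stability under stricter assessment rules, which deem unconditional cooperators bad and leave them dominated by defectors. That argument does not carry over to Model II, where cooperators keep a good image and can outperform defectors.

Here, we prove the result for Model II by showing that two coordinates are eventually monotone. One argument covers the cases with and without errors, and it needs no prior analysis of the edges. We first state the model and the theorem. The full proof is in Materials and Methods.

## Results

**The setup.** The population is infinite and well mixed, and in every round each player is both a donor and a recipient. Help costs the donor $c$ and gives the recipient $b$, where $b>c>0$. An intended action is reversed with probability $\epsilon$, where $0\le\epsilon<1/2$. Everyone has a public image, good or bad.

Cooperators (X) always intend to help, and defectors (Y) never do. Integrated reciprocators (Z) intend to help unless they received no help in the previous round and the current recipient is bad. The frequencies $x,y,z$ of these strategies follow the replicator dynamics (8) on the simplex $x+y+z=1$.

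The assessment rule of Model II is a variant of *staying* (9). A donor who was helped in the previous round becomes good by helping and bad by refusing. A donor who was not helped keeps the old image. Images are at equilibrium on the time scale of selection.

**Global coexistence and bistability.** The outcome is governed by one function of the frequency of defectors. Put

$$\delta=1-2\epsilon,\qquad \beta=\epsilon+\delta y,\qquad H(y)=c\beta^2+\delta(1-y)(b\beta+c\epsilon). \tag{1}$$

This is a strictly concave quadratic in $y$, with leading coefficient $-(b-c)\delta^2$, and it is positive for $0<y\le1$.

**Theorem.** *Consider Model II with strategies X, Y and Z, for $b>c>0$ and $0\le\epsilon<1/2$.*

**(a)** *There is no interior fixed point. Every interior orbit converges to a fixed point on the closed edge YZ.*

**(b)** *Let $\epsilon=0$. If $b>2c$, the point*

$$\mathrm P=(0,\,1-z_0,\,z_0),\qquad z_0=\frac{b-2c}{b-c},$$

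*is the global attractor: it is asymptotically stable and attracts every orbit with $y,z>0$. The rate of helping at P is $z_0^2(2-z_0)$. If $b\le2c$, every interior orbit converges to node Y.*

**(c)** *Let $\epsilon>0$, and suppose that $H(y)=c$ has two roots $0<y_{\rm P}<y_{\rm Q}<1$. For fixed $b>2c$, this holds for all sufficiently small $\epsilon>0$. Let P and Q be the corresponding points of edge YZ. Then P and Y are asymptotically stable, and Q is a saddle that repels along the edge. Every interior orbit converges to P or Y, except on one smooth curve, where orbits converge to Q.*

For example, the parameters $b=5$, $c=1$, $\epsilon=0.1$ used in (5) give $y_{\rm P}\approx0.220$ and $y_{\rm Q}\approx0.905$.

**Why defectors turn only once.** The convergence has a simple explanation. Reciprocators have the same image as cooperators but pay for less help, so their share among non-defectors keeps rising. At any given frequency of defectors, a larger share puts defectors at a greater disadvantage. Hence, whenever selection on defectors is momentarily neutral, it is about to turn against them. Their frequency may rise and then fall, but it cannot fall and then rise.

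## Discussion

The single-turn argument replaces both the edge-by-edge analysis and the passage from the edges to the interior. Convergence follows because bounded monotone functions have limits. No Poincaré–Bendixson theory, Lyapunov function or numerical phase portrait is needed. The two delicate features of the error-free model, the neutral edge XZ and the degenerate node Y, are each handled by one sign.

Several ingredients are not ours. The constant images, the advantage of reciprocators over cooperators, and the location of P are due to (5), and we rederive them below. Using one frequency and the relative share of the other two as coordinates is a familiar device, found for example in optional public good games (10). Eventual monotonicity is the classical route to convergence in planar cooperative and competitive systems (11), although we do not use that theory. Our contribution is to see that, in these coordinates, the selection pressure on defectors can cross zero in only one direction.

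The theorem also makes the bistability claim of (5) precise. The exceptional curve in (c) does enter the interior, so "P or Y" holds for almost every initial state rather than for all. We do not treat Model I of (5), whose mixed equilibrium is reported there not to be asymptotically stable, or the comparisons involving further strategies.

## Materials and Methods

**Evolutionary dynamics and image dynamics.** For strategy $S$, let $g_S$, $u_S$ and $v_S$ be the probabilities of being good, receiving help and giving help. Write $g=xg_X+yg_Y+zg_Z$ and $d=1-u_Z$. A donor who intends to help with probability $p$ does so with probability $\epsilon+\delta p$. Model II is defined by the following mean-field equations, which are Eqs. (8–10, 15) of ref. 5:

$$
\begin{aligned}
u_S&=\epsilon+\delta\,[\,1-y-zd(1-g_S)\,],\\
v_X&=1-\epsilon,\qquad v_Y=\epsilon,\qquad v_Z=1-\epsilon-\delta d(1-g),\\
g_S&=u_Sa_S+(1-u_S)g_S,
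\end{aligned}
\tag{2}
$$

where $a_X=a_Z=1-\epsilon$ and $a_Y=\epsilon$. The payoff is $P_S=bu_S-cv_S$. Each frequency grows at the per capita rate $P_S-\bar P$, where $\bar P$ is the population's mean payoff.

In the interior $u_S>0$, so $g_S=a_S$ and $1-g=\beta$. As in ref. 5, the same values apply on the boundary, where images start out good. (The only exception is node Y with $\epsilon=0$, which is a fixed point regardless.)

**Reduction to two equations.** The first line of Eq. (2) with $S=Z$ reads $d=\beta+\delta\epsilon zd$. Thus $\delta d=\kappa\beta$, where $\kappa=\delta/(1-\delta\epsilon z)\ge\delta$. Since $u_Z=u_X$ and $u_X-u_Y=\delta^2zd$, we obtain

$$
\begin{aligned}
P_Z-P_X&=c\delta d\beta=\kappa c\beta^2,\\
P_Y-P_X&=c\delta-b\delta^2zd=\kappa\,[\,c-\delta z(b\beta+c\epsilon)\,].
\end{aligned}
\tag{3}
$$

(Eq. (17) of ref. 5 has $1-g_Z$ where the first line requires $1-g$.)

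Let $s=z/(x+z)$, so that $z=s(1-y)$. Non-defectors earn $P_X+s(P_Z-P_X)$ on average. The replicator dynamics therefore become

$$\dot y=\kappa\,y(1-y)\,[\,c-sH(y)\,],\qquad \dot s=\kappa\,c\beta^2s(1-s). \tag{4}$$

This system is smooth on the closed unit square. The interior of the simplex corresponds to the open square, and edge YZ corresponds to $s=1$.

**Convergence: proof of (a).** In the interior $\dot s>0$, so there is no interior fixed point. Along an interior orbit, put $F=c-sH(y)$, which has the sign of $\dot y$. Whenever $F=0$ we have $\dot y=0$, and so

$$\dot F=-\dot s\,H(y)<0. \tag{5}$$

Thus $F$ can cross zero only downwards, and hence at most once. It follows that $y$ is eventually monotone. Since $s$ is increasing, the orbit converges to a point $(y^*,s^*)$ with $s^*>0$. This point is necessarily a fixed point of Eq. (4).

Because $F\ge c-H(y)$, we also have

$$H(0)<c\quad\Longrightarrow\quad y^*>0. \tag{6}$$

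Indeed, under this condition $y$ increases whenever it is small.

If $\epsilon=0$, then $H(0)=0$ and Eq. (6) applies. So $\beta>0$ at the limit for every $\epsilon$, and Eq. (4) forces

$$s^*=1,\qquad\text{and}\qquad y^*\in\{0,1\}\ \text{ or }\ H(y^*)=c. \tag{7}$$

This proves (a).

For use below, let $y\in(0,1)$ be a root of $H=c$. The Jacobian of Eq. (4) at $(y,1)$ is triangular, with eigenvalues

$$-\kappa\,y(1-y)H'(y)\quad\text{(along the edge)}\qquad\text{and}\qquad-\kappa c\beta^2<0. \tag{8}$$

The point is therefore asymptotically stable if $H'(y)>0$, and a saddle if $H'(y)<0$.

**Without errors: proof of (b).** For $\epsilon=0$,

$$H(y)-c=(1-y)\,[\,(b-c)y-c\,].$$

If $b\le2c$, this has no root in $(0,1)$, and Eqs. (6,7) give $y^*=1$.

If $b>2c$, its only root in $(0,1)$ is $y_0=c/(b-c)=1-z_0$. There $H'>0$, so P is asymptotically stable. By Eqs. (6,7), $y^*$ equals $y_0$ or $1$. To exclude $1$, note that Eq. (3) gives

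$$\frac{d}{dt}\log\frac zy=P_Z-P_Y=(1-y)\,[\,bsy-c(1+y)\,].$$

If $(y,s)\to(1,1)$, the bracket tends to $b-2c>0$. The positive ratio $z/y$ would then eventually increase while tending to zero, which is impossible. Hence every interior orbit converges to P.

On the open edge YZ, $\dot y$ has the sign of $y_0-y$, so these orbits also converge to P. Finally, the rate of helping at P is $z_0v_Z=z_0(1-y_0^2)=z_0^2(2-z_0)$.

**With errors: proof of (c).** By concavity, $H<c$ outside $[y_{\rm P},y_{\rm Q}]$, and $H'(y_{\rm P})>0>H'(y_{\rm Q})$. By Eqs. (6,7), every interior orbit converges to P, Q or Y. By Eq. (8), P is asymptotically stable and Q is a saddle that repels along the edge. For $y>y_{\rm Q}$ and any $s$,

$$\dot y\ge\delta\,y(1-y)\,[\,c-H(y)\,],$$

so $y$ increases to $1$. Thus Y is asymptotically stable.

The stable manifold theorem (12) says that the points attracted to a hyperbolic saddle of a smooth planar vector field form a smooth immersed curve, tangent at the saddle to its stable eigenvector. At Q this eigenvector is transverse to the edge. This gives the exceptional curve, which has zero area.

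It remains to check that the two roots exist when $b>2c$ and $\epsilon$ is small. Fix $y_1\in(y_0,1)$. At $\epsilon=0$ we have $H(0)<c<H(y_1)$, and by continuity these inequalities persist for small $\epsilon>0$. Moreover, $H(1)=c(1-\epsilon)^2<c$. Hence there is one root in $(0,y_1)$ and one in $(y_1,1)$. ∎
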